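# Theory of Alignment Crossings and Exact Search in IBM Model 4 with Geometric Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

*Viterbi Alignment* and *Decoding* are NP-hard for IBM Model 4, but the hardness proofs build a new model for each instance. We study fixed models and smoothed models. Reordering is unlimited. Our algorithms assume bounded fertilities and bounded gaps between the source words generated by one target word.

For every fixed model whose distortion probabilities have geometric tails, we solve *Decoding* exactly in polynomial time. If the tails share one rate and the language model and head distortions have no zeros, $O(m^2)$ operations suffice for $m$ source words. In contrast, for every symmetric, everywhere positive distortion law with a strictly log-concave or strictly log-convex tail, *Decoding* is NP-hard for some fixed unsmoothed model.

*Viterbi Alignment* is NP-hard even for a fixed unsmoothed geometric model. For smoothed models with nearly geometric distortion, we solve it in quasi-polynomial time and give a polynomial time approximation scheme for the logscore per word. An exact polynomial time algorithm for these models would find dominating sets of logarithmic size.

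## 1 Introduction

A Statistical Machine Translation system built on the IBM models [Brown *et al.*, 1993] has to solve two search problems:

$$\mathbf a^*=\arg\max_{\mathbf a}Pr(\mathbf f,\mathbf a\mid\mathbf e)\qquad(\textbf{Viterbi Alignment})$$

$$(\mathbf e^*,\mathbf a^*)=\arg\max_{\mathbf e,\mathbf a}Pr(\mathbf f,\mathbf a\mid\mathbf e)Pr(\mathbf e)\qquad(\textbf{Decoding})$$

For Model 4 both are NP-hard [Knight, 1999], [Udupa and Maji, 2006]. This led [Udupa and Maji, 2005] to cover the search space by $m!$ subspaces, one for each *generator* (ordering of the $m$ source words). Treating the vocabulary and the maximum fertility as constants, they decode within one subspace in $O(m^3)$ time and move between subspaces by local search. They also show that polynomially many generators cannot cover all alignments. The local search has no guarantee on its score and no polynomial bound on its iterations.

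There is a mismatch here. The running time treats the model as a constant, whereas the hardness proofs write the instance into its tables. A deployed system has one set of tables, usually smoothed, and only the sentence varies. We ask whether exact search is hard for such a system.

The answer depends on the distortion law. The central case is the geometric law, which charges a jump in proportion to its length, as in [Koehn *et al.*, 2003]. With bounded fertilities and bounded gaps, we prove the following. The terms are defined in Section 2.

- **Decoding is tractable.** Every fixed geometric system can be decoded exactly in polynomial time. If it is also regular and its language model has no zeros, the optimum over *all* generators takes $O(m^2)$ operations (Theorem 2).
- **The geometric law is a boundary case.** If a symmetric distortion cost is eventually strictly convex or eventually strictly concave, some fixed unsmoothed system is NP-hard to decode (Theorem 3). Thus, unless P = NP, among the penalties $|\Delta|^p$ with $p>0$ only $p=1$ makes all fixed systems tractable.
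- **Smoothed alignment is quasi-polynomial.** For smooth systems with any vocabulary, we compute the Viterbi alignment and approximate $Pr(\mathbf f\mid\mathbf e)$ in quasi-polynomial time. The best logscore per word can be approximated to any fixed accuracy in polynomial time (Theorem 1).
- **Alignment has its own obstacles.** Without smoothing, it is NP-hard for a fixed geometric system (Theorem 5). With smoothing and growing vocabularies, it is at least as hard as finding dominating sets of logarithmic size (Theorem 6).

The closest earlier algorithm is that of [Chang and Collins, 2017]. It decodes phrase-based models in polynomial time under a fixed limit on jump length, following the method for bandwidth-limited tours [Gilmore *et al.*, 1985]. We use the same left-to-right sweep with no such limit. We either count interchangeable fragments, as [Psaraftis, 1980] counts identical jobs, or prove that an optimal solution has few fragments.

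We introduce crossing numbers in Section 2. Section 3 gives the sweep and the bounds on crossings. We apply them to *Viterbi Alignment* in Section 4 and to *Decoding* in Section 5. Section 6 contains the hardness results.

## 2 Preliminaries

An alignment of $\mathbf f=f_1\dots f_m$ with $\mathbf e=e_1\dots e_l$ is a map $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$. We assume $m\ge2$. The word $e_0$ is NULL. The fertility of position $i$ is $\phi_i=|\mathbf a^{-1}(i)|$.

The nonempty sets $\mathbf a^{-1}(i)$ with $i\ge1$ are the *cepts*. List them in target order as $S_1,\dots,S_r$. The *head* $h_k$ of $S_k$ is its least element. Its *center* $c_k$ is its mean, rounded up. Put $h_0=c_0=0$. In Model 4,

$$Pr(\mathbf f,\mathbf a\mid\mathbf e)=\nu(\phi_0)\prod_{i=1}^l\mathtt n(\phi_i|e_i)\prod_{j=1}^m\mathtt t(f_j|e_{a_j})\prod_{k=1}^r\mathtt d_1(h_k-c_{k-1}|\cdot)\prod_{j',j}\mathtt d_{>1}(j-j'|\cdot).$$

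The last product is over consecutive elements $j'<j$ of a cept, and its context is the word class of $f_j$. The context of $\mathtt d_1$ consists of the classes of the previous fertile word and of $f_{h_k}$. Finally, $\nu(\phi)=\binom{m-\phi}{\phi}p_0^{m-2\phi}p_1^\phi$ for $2\phi\le m$, and $\nu(\phi)=0$ otherwise.

The language model is a trigram model with start and stop symbols. Runs of infertile words may be unlimited or limited to a given length. The *cost*, or logscore, of a probability $p$ is $-\ln p$. We write $\delta=-\ln\mathtt d_1$.

**Definition 1 (System)** *A system consists of the vocabularies and tables above, with fertilities at most $\varphi_{\max}$. It has* bounded gaps *if $\mathtt d_{>1}(\Delta|\cdot)=0$ for all $\Delta>D$, where $D\ge1$. We then put $W=\varphi_{\max}D$.*

With bounded gaps, a cept with head $h$ lies in $[h,h+W)$. Jumps between cepts are not restricted.

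**Definition 2 (Geometric, regular)** *A system is* geometric *if there is an $R\ge 1$ such that every context has finite slopes $\lambda^+,\lambda^-$ with*

$$\delta(\pm(R+i)|\cdot)=\delta(\pm R|\cdot)+\lambda^\pm i\qquad(i\ge0).$$

*It is $(K,\lambda)$-*regular*, where $\lambda>0$, if $\big|\delta(\Delta|\cdot)-\lambda|\Delta|\big|\le K$ for all $\Delta$ and all contexts.*

A geometric system is regular for some $K$ whenever $\mathtt d_1$ has no zeros and all slopes are equal.

**Definition 3 (Smooth)** *A system with bounded gaps is $(K,\lambda)$-*smooth *if it is $(K,\lambda)$-regular, $\mathtt d_{>1}(\Delta|\cdot)\ge\exp(-K)$ for $1\le\Delta\le D$, and $\mathtt t(f|e)\le\exp(K)\,\mathtt t(f|e')$ for all $f,e,e'$, including NULL.*

Smoothness places no condition on the fertility tables.

**Definition 4 (Crossing number)** *The* steps *of an alignment are the pairs $(h_{k-1},h_k)$. For $0\le x\le m$, the* crossing number *$\chi(x)$ counts the steps with exactly one end at most $x$. A* fragment *at $x$ is a maximal run of consecutive indices $k\in\{0,\dots,r\}$ with $h_k\le x$.*

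There are at most $1+\chi(x)/2$ fragments at $x$. An alignment of finite cost has $r\ge1$, and each head lies in at most two steps. Hence

$$\chi(0)=1,\quad\chi(m)=0,\quad|\chi(x+1)-\chi(x)|\le2,\quad\sum_x\chi(x)=\sum_k|h_k-h_{k-1}|.\tag{1}$$

We call the last sum the *length* of the alignment. In a regular system with bounded gaps,

$$\big|\delta(h_k-c_{k-1}|\cdot)-\lambda|h_k-h_{k-1}|\big|\le K_1:=K+\lambda W.\tag{2}$$

**Model of Computation:** We count arithmetic operations and comparisons. For rational tables, multiplying probabilities instead of adding costs makes the algorithms exact with polynomial overhead.

## 3 Framework

Both problems are instances of one problem about chains. Let $\Sigma$ be a finite set of states with an initial state. A *piece* is a triple $(S,\sigma,\sigma')$ with a given cost. Here $\sigma,\sigma'\in\Sigma$, and $S$ is a nonempty set of source positions inside $[\min S,\min S+W)$.

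A *chain* is a sequence of pieces with disjoint sets. The first piece starts in the initial state, and each other piece starts in the state where its predecessor ends. Uncovered positions are aligned to NULL. The cost of a chain is the sum of:

- the costs of its pieces, and a final cost depending on the last state;
- the jump costs $\delta(h_k-c_{k-1}|\sigma,\beta)$, where $\sigma$ is the state before piece $k$ and $\beta$ is the class of $f_{h_k}$;
- the lexical costs of the NULL positions, and $-\ln\nu(\phi_0)$.

### 3.1 Algorithm

We open pieces in the order of their heads. After phase $x$, the opened pieces and the start form the fragments at $x$.

A fragment has an *entrance* at its first head and an *exit* at its last center. We describe each of these ends by a triple $(\sigma,\beta,u)$. Here $(\sigma,\beta)$ is the context of the jump that will use the end. The *age* $u$ is $\min(x-p,R)$, where $p$ is the position of the end. There is also a special entrance START and a special exit STOP, neither of which can be joined.

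The *type* of a fragment is the pair of descriptions of its ends. With $b$ source word classes, the number of types is at most

$$\tau=\big(|\Sigma|\,b\,(W+R)+1\big)^2.$$

A *configuration* records the number of NULL positions so far, the covered positions in $(x,x+W)$, and the multiset of fragment types. Initially there is one fragment, with entrance START and with an exit in the initial state, of age $0$ and of any class.

**Algorithm 1** Transitions in phase $x=1,\dots,m$

1. Pay $\lambda^+$ for each exit of age $R$ and $\lambda^-$ for each entrance of age $R$, using the slopes of its context. Increase all smaller ages by one.
2. If $x$ is already covered, end the phase. Otherwise, either align $x$ to NULL and end the phase, or open a piece $(S,\sigma,\sigma')$ on uncovered positions, with head $x$ and center $c$. Pay the corresponding cost.
3. Let $\beta$ be the class of $f_x$. Either give the piece the entrance $(\sigma,\beta,0)$, or append it to a fragment with exit $(\sigma,\beta,u)$ and pay $\delta(u|\sigma,\beta)$.
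4. Give the piece the exit STOP and pay the final cost; or give it an exit $(\sigma',\beta',x-c)$ for some $\beta'$; or join it to a *different* fragment with entrance $(\sigma',\beta',u)$ and pay $\delta(-u-c+x|\sigma',\beta')$.

A run is accepted if it ends with a single fragment, of type (START, STOP). It then pays $-\ln\nu(\phi_0)$.

If the system is not geometric, we take $R=m$. Ages are then exact and no slope is ever paid.

**Lemma 1** *A cheapest chain among those with at most $F$ fragments at every $x$ can be found in*

$$m^2\,(2^W\tau)^{O(1)}\min\{(\tau+1)^F,(F+1)^\tau\}$$

*operations. When $R=m$, the sum of $\exp(-\mathrm{cost})$ over these chains can be found within the same bound.*

**Proof:** Every chain gives an accepted run. Conversely, given an accepted run, perform its transitions on actual fragments, choosing any fragment of the requested type each time. Only distinct fragments are joined, so no cycle arises and the result is a chain.

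In both directions the costs agree. An end that is joined when $x-p=u>R$ has paid its slope $u-R$ times. By Definition 2, this is exactly the difference between the true jump cost and the charge in step 3 or 4.

The minimum in the statement bounds the number of multisets of at most $F$ types. Each configuration has $(2^W\tau)^{O(1)}$ transitions. Dynamic programming over the phases gives the first claim.

When $R=m$, distinct fragments have distinct entrances. Chains and accepted runs are then in bijection, and the sum-product form of the recursion gives the second claim. ■

### 3.2 Theory of Crossings

We use two operations to reduce crossings. The first, *transposition*, changes the target sentence and so applies only to *Decoding*. It is a one-dimensional form of the patching argument for tours [Arora, 1998].

**Lemma 2** *Consider a $(K,\lambda)$-regular system with bounded gaps whose trigram probabilities are all at least $\exp(-K)$. Let $w=\lfloor3(K+K_1)/\lambda\rfloor+1$. Every optimal solution of* Decoding *with finite cost has $\chi(x)\le6w+2$ for all $x$.*

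**Proof:** Suppose $\chi(x)\ge6w+3$. In target order, the steps crossing $x$ alternate in direction. At most $2w$ of them have an end in $(x,x+w]$. So some three consecutive crossing steps $(u_1,v_1),(u_2,v_2),(u_3,v_3)$ all span $[x,x+w]$. The points $u_1,v_2,u_3$ lie on one side of this interval, and $v_1,u_2,v_3$ lie on the other.

Attach each infertile word to the next fertile word, or to the stop symbol. The three steps cut the target sentence into blocks $A\,P\,Q\,B$. Replace it by $A\,Q\,P\,B$, with every word keeping its cept. The three steps become $(u_1,v_2),(u_3,v_1),(u_2,v_3)$.

Let $\rho$ be the total distance of the six ends from $[x,x+w]$. The old steps have total length $\rho+3w$, and the new steps have total length at most $\rho+w$. By (2), the distortion cost falls by at least $2\lambda w-6K_1$.

The only other factors that change are the trigram factors of the first two symbols of $Q$, $P$ and $B$. Their cost rises by at most $6K$. Since $2\lambda w>6K+6K_1$, this contradicts optimality. ■

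In *Viterbi Alignment* the target order is fixed, so we move the cepts instead. Inside an interval we lay them out in a cyclic *rotation* of their target order. The starting point is chosen as in the cycle lemma [Dvoretzky and Motzkin, 1947]. Put

$$H=2W+2+(4K+8K_1)/\lambda.$$

**Lemma 3** *Let $\mathbf a$ be an alignment of finite cost in a $(K,\lambda)$-smooth system. Let $0\le x$, $x+2\le y\le m$ and $M=\max\{\chi(x),\chi(y)\}$. There is an alignment $\mathbf a'$ of the same sentences, with crossing numbers $\chi'$, such that:*

1. *$\mathbf a'$ agrees with $\mathbf a$ outside $(x,y]$;*
2. *$\chi'(z)\le M+2W+2$ for $x<z<y$, and $\chi'(z)=\chi(z)$ elsewhere;*
3. *$\mathrm{cost}(\mathbf a')\le\mathrm{cost}(\mathbf a)+\lambda\sum_{x<z<y}(M+H-\chi(z))$.*

**Proof:** Let $L=y-x$. If $L\le2W$, then $\mathbf a'=\mathbf a$ works by (1). Assume $L>2W$.

*The region.* Call a position in $(x,y]$ free if it is aligned to NULL or its whole cept lies in $(x,y]$. All of $(x+W,y-W]$ is free. Split the increasing list of free positions wherever a gap exceeds $D$. Let $J$ be the part containing $(x+W,y-W]$.

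A cept meeting $J$ consists of free positions with gaps at most $D$, so it lies in $J$. Let $\mathcal C=\{C_1,\dots,C_n\}$ be these cepts, in target order. Every other head, including $h_0$, is either at most $x+W$ or greater than $y-W$. Call it *left* or *right* accordingly.

*The rotation.* For $\mathcal A\subseteq\mathcal C$, let $\kappa(\mathcal A)$ count the steps with exactly one end among the left heads and the heads of $\mathcal A$. At most $W$ left heads exceed $x$, and at most $W$ right heads are at most $y$. Therefore

$$\kappa(\emptyset)\le M+2W,\qquad\kappa(\mathcal C)\le M+2W.$$

Let $\epsilon_i$ be the number of steps joining $C_i$ to a right head, minus the number joining it to a left head. Put $E_i=\epsilon_1+\dots+\epsilon_i$ and $E_0=0$. Then $\kappa(\mathcal C)=\kappa(\emptyset)+E_n$.

If $\mathcal A$ is a cyclic interval of $C_1,\dots,C_n$, at most two steps join it to $\mathcal C\setminus\mathcal A$. So

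$$\kappa(\mathcal A)\le\kappa(\emptyset)+\sum_{C_i\in\mathcal A}\epsilon_i+2.$$

Choose $q\in\{0,\dots,n\}$ maximizing $E_q$, and take the order $C_{q+1},\dots,C_n,C_1,\dots,C_q$. The sum of $\epsilon$ over a prefix of this order is either $E_i-E_q\le0$ or $E_n-E_q+E_i\le E_n$. Every prefix $\mathcal A$ thus has $\kappa(\mathcal A)\le M+2W+2$.

Define $\mathbf a'$ by handing out the positions of $J$ from left to right to the cepts in this order. Each cept keeps its size and its target word. The leftover positions go to NULL.

*Crossings.* Claim 1 is clear, and so is $\chi'=\chi$ outside $(x,y)$. For $x+W\le z\le y-W$, the value $\chi'(z)$ is $\kappa$ of a prefix. Any other $z\in(x,y)$ is within $W$ of $x$ or $y$, so $\chi'(z)\le M+2W$. This proves claim 2.

*Cost.* All fertilities, including $\phi_0$, are unchanged. The lexical cost rises by at most $KL$. The new gaps are at most $D$, so the cost of the $\mathtt d_{>1}$ factors also rises by at most $KL$. At most $2L$ jumps are affected. By (1) and (2),

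$$\mathrm{cost}(\mathbf a')-\mathrm{cost}(\mathbf a)\le\lambda\sum_{x<z<y}(\chi'(z)-\chi(z))+(2K+4K_1)L.$$

Claim 3 follows from claim 2 and $L\le2(L-1)$. ■

**Definition 5 (Balanced)** *An alignment of finite cost is $G$-*balanced *if, whenever $y\ge x+2$, the average of $\chi(z)$ over $x<z<y$ is at most $\max\{\chi(x),\chi(y)\}+G$.*

The next lemma uses the level-set argument of [John and Nirenberg, 1961].

**Lemma 4** *In a $G$-balanced alignment, fewer than $m2^{-i}$ values of $z$ have $\chi(z)>1+2Gi$, for every integer $i\ge0$. In particular, $\chi\le1+2G\lceil\log_2m\rceil$ everywhere.*

**Proof:** The case $i=0$ follows from (1). Let $\theta\ge1$. The set $\{z:\chi(z)>\theta\}$ is a disjoint union of intervals $(x,y)$ with $\chi(x),\chi(y)\le\theta$. On each interval, $\chi-\theta$ is positive and has average at most $G$. So at most half of its points have $\chi>\theta+2G$. Induction on $i$ completes the proof. ■

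## 4 Viterbi Alignment

Take $\Sigma=\{0,\dots,l\}$ with initial state $0$. For $i<i'$, the piece $(S,i,i')$ makes $e_{i+1},\dots,e_{i'-1}$ infertile and gives $e_{i'}$ the cept $S$. Its cost collects the corresponding $\mathtt n$, $\mathtt t$ and $\mathtt d_{>1}$ factors. The final cost makes the remaining words infertile.

Chains of finite cost are in bijection with alignments of finite cost. We use $R=m$ and only the classes that occur in $\mathbf f$. Put $N=m+l$. For constant $W$, Lemma 1 then takes $N^{O(F)}$ operations.

**Theorem 1** *Fix $K,\lambda,W$. Given a $(K,\lambda)$-smooth system with $\varphi_{\max}D\le W$ and arbitrary vocabularies, a sentence pair with $Pr(\mathbf f\mid\mathbf e)>0$, and $0<\varepsilon<1$, one can deterministically compute:*

1. *a Viterbi alignment, in $N^{O(\log m)}$ operations;*
2. *an alignment with cost at most $\varepsilon m$ above the optimum, in $N^{O(\log(2/\varepsilon))}$ operations;*
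3. *$Pr(\mathbf f\mid\mathbf e)$ with relative error at most $\varepsilon$, and all link posteriors $Pr(a_j=i\mid\mathbf f,\mathbf e)$ with additive error at most $\varepsilon$, in $N^{O(\log m\,\log(N/\varepsilon))}$ operations.*

**Proof:** (1) By claim 3 of Lemma 3, an optimal alignment is $H$-balanced. By Lemma 4, it has $O(\log m)$ fragments at every position. Apply Lemma 1.

(2) Take the least $i\ge0$ with $\lambda H2^{-i}\le\varepsilon$, and put $\theta=1+2Hi$. Starting from an optimal alignment, apply Lemma 3 in turn to each maximal interval $(x,y)$ on which $\chi>\theta$. Each application leaves $\chi$ unchanged on the other intervals and at their ends.

Since $M\le\theta<\chi(z)$, an application raises the cost by at most $\lambda H$ per point of its interval. By Lemma 4, the total rise is at most $\varepsilon m$. The resulting alignment has $\chi\le\theta+2W+2=O(\log(2/\varepsilon))$ everywhere. Lemma 1 finds one that is at least as good.

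(3) Put $G=H+\big(2\ln(l+1)+\ln(m^2/\varepsilon)\big)/\lambda$. Fix $x,y$ with $L=y-x\ge2$. If $\mathbf a$ violates Definition 5 at $x,y$, then Lemma 3 gives an alignment $\mathbf a'$ with

$$Pr(\mathbf f,\mathbf a\mid\mathbf e)\le\exp\big(-\lambda(G-H)(L-1)\big)Pr(\mathbf f,\mathbf a'\mid\mathbf e)\le\frac{\varepsilon\,Pr(\mathbf f,\mathbf a'\mid\mathbf e)}{m^2(l+1)^L}.$$

The two alignments agree outside $(x,y]$, so each $\mathbf a'$ arises from at most $(l+1)^L$ alignments. The violators at $x,y$ therefore have posterior probability at most $\varepsilon/m^2$.

There are at most $m^2$ pairs $x,y$. So the $G$-balanced alignments carry at least $1-\varepsilon$ of the posterior. By Lemma 4, they have at most $F=O(G\log m)$ fragments everywhere.

The sum in Lemma 1 thus lies between $(1-\varepsilon)Pr(\mathbf f\mid\mathbf e)$ and $Pr(\mathbf f\mid\mathbf e)$. For a link posterior, repeat the sum with the transitions that contradict $a_j=i$ removed, and divide. Conditioning on an event of probability at least $1-\varepsilon$ changes any probability by at most $\varepsilon$. ■

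## 5 Decoding

Now $\Sigma$ is the set of trigram histories. A piece $(S,\sigma,\sigma')$ stands for a run of infertile words followed by one word with cept $S$, which together lead from history $\sigma$ to history $\sigma'$. Its cost collects their language model, $\mathtt n$, $\mathtt t$ and $\mathtt d_{>1}$ factors, minimized over the infertile run. This minimization is a shortest path problem with nonnegative costs. The final cost treats the last infertile run and the stop symbol in the same way.

Every pair $(\mathbf e,\mathbf a)$ gives a chain with the same cepts and no greater cost. Every chain of finite cost is realized by a pair of equal cost. A cheapest chain therefore solves *Decoding*.

**Theorem 2** *Consider a geometric system with bounded gaps.*

1. *If the system is fixed,* Decoding *can be solved exactly in time polynomial in $m$.*
2. *Suppose that the system is $(K,\lambda)$-regular and that all trigram probabilities are at least $\exp(-K)$. Let $s\ge2$ be the size of its tables, with $\mathtt d_1$ listed for $|\Delta|\le R$. Then* Decoding *can be solved exactly in $s^{O(K/\lambda+W)}m^2$ operations. For a fixed system this is $O(m^2)$.*

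**Proof:** (1) The number $\tau$ is a constant, and every chain has at most $m+1$ fragments. Lemma 1 takes $O(m^{\tau+2})$ operations.

(2) By Lemma 2, we may take $F=O(K/\lambda+W)$. Also $\tau=s^{O(1)}$, and each piece cost takes $s^{O(1)}$ operations to compute. Apply Lemma 1 with the bound $(\tau+1)^F$. ■

Part 2 allows zeros in the lexical and fertility tables. It also applies when the system is part of the input. If $\lambda$ and $W$ are constants and $K=O(\log s)$, the running time is quasi-polynomial.

**Unbounded Gaps:** In part 2, the gap bound can be derived from a decay condition. Suppose that $\mathtt d_{>1}(\Delta|\cdot)\le\exp(K-2\lambda\Delta)$, and that every source word $f$ has a translation $e$ with $\mathtt n(1|e)\mathtt t(f|e)\ge\exp(-K)$.

Take a cept of size $\phi$ whose extreme positions are $\omega$ apart. Replace its word by $\phi$ such translations, in source order. Removing the $\mathtt d_{>1}$ factors saves at least $2\lambda\omega-\phi K$. The added costs are at most:

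- $\phi K$ for the lexical and fertility factors;
- $(\phi+2)K$ for the language model;
- $\lambda\omega+\phi K$ for the new jumps;
- $\lambda\omega(1-1/\phi)+2K$ for the change in the outgoing jump.

The net change is at most $(4\phi+4)K-\lambda\omega/\phi$. Every cept of an optimal solution thus has $\omega\le4\varphi_{\max}(\varphi_{\max}+1)K/\lambda$, and larger gaps can be discarded.

## 6 Hardness Results

In all the systems below $p_1=0$, so no word is aligned to NULL.

**Regular Languages as Language Models:** Fix a deterministic finite automaton, and take its transitions as target words. Give the same small probability to every bigram that can occur in an accepting run, including those with the start or stop symbol. Put the remaining mass on an extra word of fertility one whose only translation never occurs in our inputs. The usable target sentences are then the accepting runs, and those of equal length are equally probable.

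### 6.1 Decoding

**Theorem 3** *Let $g:\mathbb Z\to\mathbb R$ be even, with $\sum_\Delta\exp(-g(\Delta))=1$. Suppose that $g(\Delta+1)-2g(\Delta)+g(\Delta-1)$ is positive for all large $\Delta$, or negative for all large $\Delta$. Then there is a fixed system with $\delta(\Delta|\cdot)=g(\Delta)$, all fertilities one, and a bigram language model with zeros, for which finding $(\mathbf e^*,\mathbf a^*)$ is NP-hard.*

**Proof:** Call the two cases convex and concave. Note that $g\ge0$ and $g(\Delta)\to\infty$. Fix $q$ so that for all $\Delta\ge q$ the second difference has its eventual sign and $g(\Delta)>2\max\{g(1),g(2),g(3)\}$.

We reduce from Satisfiability. Let the formula have $w$ variables and $r$ clauses, and put $n=w(r+1)$.

*The sentence.* A *cell* is a block of six source words

$$\mathrm{in}_1\ \ \mathrm{in}_2\ \ 0\ \ 1\ \ \mathrm{out}_2\ \ \mathrm{out}_1.$$

The sentence has $2n$ cells, with $q$ filler words # between neighbouring cells. The left zone holds $A_1,\dots,A_n$. The right zone holds $B_1,\dots,B_n$ in the convex case and $B_n,\dots,B_1$ in the concave case.

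A *visit* to a cell in role $\rho\in\{1,2\}$ reads $\mathrm{in}_\rho$, one of the two bits, and $\mathrm{out}_\rho$. Its *value* is that bit in role 1 and the complement in role 2. The intended *itinerary* has three stages:

1. $A_1,B_1,A_2,B_2,\dots,A_n,B_n$ in role 1;
2. $A_1,B_{1+w},A_2,B_{2+w},\dots,A_{n-w},B_n$ in role 2;
3. $A_{n-w+1},B_1,\dots,A_n,B_w$ in role 2.

A *link* leads from the out-word of one visit to the in-word of the next. Colour the links inside a stage by the stage and the direction. Give the two links between stages their own colours. Label every in-word and out-word with the colour of its link. The first in-word and the last out-word get special labels.

Label every in-word also with its stage and zone. Finally, label the stage 2 in-word of $A_{(c-1)w+v}$ with the way variable $v$ occurs in clause $c$, and with whether $v=w$. The labelled words form a fixed finite alphabet.

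*The system.* Consider strings made of triples (in-word, bit, out-word), followed by fillers. Require that:

- the two ends of each triple have the same role;
- the triples begin and end with the specially labelled words;
- every other out-word is followed by an in-word of its colour;
- in stages 1 and 2, each $B$-triple has the same value as the preceding triple;
- in stage 2, each stretch of $A$-triples ending with the label $v=w$ contains a value that satisfies the literal on its label.

This is a fixed regular language. Use it as the language model, and let each transition translate into its letter with probability one. The solutions of positive probability are the orderings of the source positions that spell a string of the language. Up to a constant, the cost of an ordering is the sum of $g$ over its steps.

*The cost.* We split this sum into four parts.

(i) The first step is fixed.

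(ii) There are $2n$ triples of each role. A triple inside one cell costs $g(2)+g(3)$ in role 1 and $g(1)+g(2)$ in role 2, whichever bit it uses. Any other triple contains a step longer than $q$ and costs strictly more.

(iii) For each colour, the ordering matches the out-words of that colour with its in-words. One of these sets lies in the left zone and the other in the right zone. For positions $u<u'$ on the left and $v<v'$ on the right,

$$g(v-u)+g(v'-u')-g(v'-u)-g(v-u')$$

is negative in the convex case and positive in the concave case. This is the usual Monge exchange. The unique cheapest matching therefore preserves order in the convex case and reverses it in the concave case. In both cases it is the matching of the itinerary.

(iv) The fillers are read last, starting from a fixed position. Their least cost does not depend on the rest of the ordering.

An ordering attains all these minima exactly when it follows the itinerary and then reads the fillers optimally. In such an ordering, the two visits to a cell use different bits and so have the same value. The language forces $A_i$, $B_i$ and $B_{i+w}$ to have equal values whenever these cells exist. The values thus repeat with period $w$ and form a satisfying assignment. Conversely, every satisfying assignment gives such an ordering.

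Hence the formula is satisfiable if and only if an optimal solution has positive probability and follows the itinerary. This can be checked in polynomial time without evaluating $g$. ■

Theorem 3 covers Gaussian, stretched exponential and Zipf tails. In the rest of the paper $\mathtt d_1(\Delta|\cdot)=2^{-|\Delta|}/3$. We next show that part 1 of Theorem 2 needs its gap bound.

**Theorem 4** *There is a fixed geometric system with $\varphi_{\max}=2$, unbounded gaps and zeros in its tables for which* Decoding *is NP-hard.*

**Proof:** Let $X,Y,Z\subseteq\{1,\dots,Q\}$ be sets of $n$ integers each. It is NP-hard, with $Q$ in unary, to decide whether they can be matched into triples with $x+y=z$ [Hulett *et al.*, 2008].

Let $m=10Q+1$. Put the word $a$ at the positions $2x$, the word $b$ at the positions $8Q+2y$, and the word $c$ at the positions $4Q+z$. Put distinct markers at $1$ and $m$, and fillers elsewhere.

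The language model requires the right marker, then pairs $UV$, then the left marker, then fillers. The word $U$ has fertility two and generates $a$ and $b$ with probability $1/2$ each. All other words have fertility one and a single translation, and $V$ generates $c$. Let $\mathtt d_{>1}(1|a)=1$ and $\mathtt d_{>1}(\Delta|b)=2^{-\Delta}$.

Since no two copies of $a$ are adjacent, each $a$ must be a head. So each $U$ generates one $a$ and one $b$, with center $4Q+x+y$. The total of the gaps is fixed. The jumps from the right marker and the copies of $c$ to the copies of $a$ and the left marker all go left, so their total length is also fixed. The first jump is fixed, and the cost of the fillers is independent of the rest.

The remaining jumps have total length $\sum|z-x-y|$ over the chosen triples. Its minimum is zero exactly when the matching exists. ■

### 6.2 Viterbi Alignment

Both reductions below force the alignment to interleave several strings. The hardness of such shuffle problems is due to [Warmuth and Haussler, 1984], and their connection with Dominating Set to [van Bevern *et al.*, 2016]. All fertilities are one.

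**Theorem 5** Viterbi Alignment *is NP-hard for the fixed geometric system with four words $a,b,\langle,\rangle$, each of which translates only into itself.*

**Proof:** It is NP-hard to decide whether positive integers $x_1,\dots,x_k$, given in unary and with sum $nQ$, can be split into $n$ groups of sum $Q$ [Garey and Johnson, 1979]. Put

$$\mathbf f=\langle^k\,(a^Qb^Q)^n\,\rangle^k,\qquad\mathbf e=\langle a^{x_1}b^{x_1}\rangle\cdots\langle a^{x_k}b^{x_k}\rangle.$$

A Viterbi alignment is a word-preserving bijection of least length. Let $u_i,v_i$ be the source positions of the $i$th pair of brackets. The length is at least

$$u_1+\sum_i(v_i-u_i)+\sum_{i<k}(v_i-u_{i+1})\ \ge\ 2\sum_iv_i-2\sum_iu_i-m+2.$$

The right side does not depend on the alignment. Some alignment attains it exactly when $(a^Qb^Q)^n$ is an interleaving of the strings $a^{x_i}b^{x_i}$.

A partition gives such an interleaving. Conversely, consider the strings that contribute to the first block $b^Q$. All their letters $a$ lie in the first block $a^Q$, so their $x_i$ sum to at most $Q$. They supply $Q$ letters $b$, so the sum is exactly $Q$ and they fill the first $a^Qb^Q$. Remove them and repeat. ■

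Under smoothing, any word can be misplaced at bounded cost, so a single bracket cannot force a long pass. We replace the brackets by blocks of geometrically decreasing size.

**Theorem 6** *Given a graph with $n\ge2$ vertices and an integer $k\ge1$, one can build in time $(2^kn)^{O(1)}$ a $(9\ln2,\ln2)$-smooth system with $W=1$, and a sentence pair, whose Viterbi score determines whether the graph has a dominating set of size at most $k$.*

**Proof:** All words are distinct and $l=m$. Each target word has a set of *permitted* positions. Put $\mathtt t(f_j|e_i)=1/(2m)$ if $j$ is permitted for $e_i$, and $2^{-9}/(2m)$ otherwise. The remaining mass goes to an unused word, and NULL copies any row. The system is smooth as claimed. A Viterbi alignment minimizes $\text{length}+9\mu$, where $\mu$ counts the words at positions not permitted for them.

*The core.* The core is an interval of source positions. It consists of a left buffer of $kn(n-1)$ positions, then $n$ groups of $k$ positions, then a right buffer of $kn(n-1)$ positions. One position in each group is *special*. Let $z$ be the size of the core.

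There are $r=k+1$ *strands* of target words, with $z$ words in all. Each of the first $k$ strands lists words $(v,u)\in\{1,\dots,n\}^2$ in lexicographic order. The word $(v,u)$ is permitted in both buffers and at the ordinary positions of group $u$. It is permitted at the special position of group $u$ if $v$ equals or is adjacent to $u$. The last strand has $kn(n-1)$ words, permitted in both buffers.

We claim that the strands can fill the core at permitted positions, each in increasing order, exactly when a dominating set of size at most $k$ exists.

In such a filling, the words of one strand that lie in the groups are consecutive in that strand. They cannot include both $(v,n)$ and $(v+1,1)$, so they share one vertex $v$. The special positions are filled, so these vertices dominate the graph.

Conversely, let $v_1,\dots,v_k$ dominate the graph. Put the words $(v_i,u)$ of strand $i$ in the groups $u$, giving each special position to a word permitted there. Put the earlier words of each strand in the left buffer and the later ones in the right buffer. The last strand fills the rest. This proves the claim.

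*The blocks.* For $1\le i\le r$, add a source block of $n_i=2^{r-i}z$ positions. Odd blocks go to the right of the core and even blocks to the left, with larger blocks farther out. Thus $m=2^rz$.

Target block $i$ has $n_i$ words. Its $j$th word is permitted only at the $j$th position of source block $i$, counted outward. The target sentence is strand 1, block 1, strand 2, block 2, and so on, with the even strands written in reverse.

Let $o_i$ be the outermost position of block $i$, let $o_0=0$, and put $T=\sum_{i=1}^r|o_i-o_{i-1}|$. The block sizes give $|o_i-o_{i-1}|\le4n_i$.

*The cost.* Take any alignment, with $\mu_i$ misplaced words in block $i$. Let $j$ be the first block that is entirely misplaced, or $j=r+1$ if there is none. Every block $i<j$ has a word placed within $\mu_i$ of $o_i$. By the triangle inequality,

$$\text{length}\ge\sum_{i<j}|o_i-o_{i-1}|-2\sum_{i<j}\mu_i.$$

If $j\le r$, the omitted terms of $T$ sum to at most $8n_j=8\mu_j$. In either case,

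$$\text{length}+9\mu\ge T+\mu.$$

The value $T$ is attained exactly when no word is misplaced and the alignment moves monotonically from each $o_{i-1}$ to $o_i$. By the claim, this is possible exactly when the dominating set exists. ■

For $k=O(\log n)$ the reduction is polynomial. An exact polynomial time algorithm in part 1 of Theorem 1 would therefore solve Log Dominating Set [Papadimitriou and Yannakakis, 1996] in polynomial time.

## 7 Conclusions

Polynomially many generators cannot cover all alignments, but exact search does not need such a cover. Under the hypotheses of Theorem 1, or of part 2 of Theorem 2, one subspace defined by a bound on crossings contains the optimum.

The constants in our algorithms are large, and we make no claim about practical speed. We have not treated Models 3 and 5. We also leave open *Decoding* with a smoothed language model and a non-geometric law, and whether *Viterbi Alignment* is polynomial for every fixed smooth system.

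## References

[Arora, 1998] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[Brown *et al.*, 1993] P. Brown, S. Della Pietra, V. Della Pietra, and R. Mercer. The mathematics of statistical machine translation: Parameter estimation. *Computational Linguistics*, 19(2), 1993.

[Chang and Collins, 2017] Y.-W. Chang and M. Collins. A polynomial-time dynamic programming algorithm for phrase-based decoding with a fixed distortion limit. *Transactions of the ACL*, 5, 2017.

[Dvoretzky and Motzkin, 1947] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14, 1947.

[Garey and Johnson, 1979] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[Gilmore *et al.*, 1985] P. Gilmore, E. Lawler, and D. Shmoys. Well-solved special cases. In *The Traveling Salesman Problem*. Wiley, 1985.

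[Hulett *et al.*, 2008] H. Hulett, T. Will, and G. Woeginger. Multigraph realizations of degree sequences: Maximization is easy, minimization is hard. *Operations Research Letters*, 36(5), 2008.

[John and Nirenberg, 1961] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

[Knight, 1999] K. Knight. Decoding complexity in word-replacement translation models. *Computational Linguistics*, 25(4), 1999.

[Koehn *et al.*, 2003] P. Koehn, F. Och, and D. Marcu. Statistical phrase-based translation. In *Proceedings of HLT-NAACL*, 2003.

[Papadimitriou and Yannakakis, 1996] C. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences*, 53(2), 1996.

[Psaraftis, 1980] H. Psaraftis. A dynamic programming approach for sequencing groups of identical jobs. *Operations Research*, 28(6), 1980.

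[Udupa and Maji, 2005] R. Udupa and H. Maji. Theory of alignment generators and applications to statistical machine translation. In *Proceedings of IJCAI*, 2005.

[Udupa and Maji, 2006] R. Udupa and H. Maji. Computational complexity of statistical machine translation. In *Proceedings of EACL*, 2006.

[van Bevern *et al.*, 2016] R. van Bevern, R. Bredereck, L. Bulteau, C. Komusiewicz, N. Talmon, and G. Woeginger. Precedence-constrained scheduling problems parameterized by partial order width. In *Proceedings of DOOR*, 2016.

[Warmuth and Haussler, 1984] M. Warmuth and D. Haussler. On the complexity of iterated shuffle. *Journal of Computer and System Sciences*, 28(3), 1984.
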